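# The Price of a Helpful Adversary in Sparse Noisy Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy sorting, $n$ items are ranked from a random fraction $p$ of their pairwise comparisons, each correct with probability $\frac12+\lambda$. An adversary who only corrects wrong outcomes is known to leave the minimax rate in the Kendall tau distance unchanged. We show that this robustness fails for the largest rank error, at every constant noise level. For $p=n^{-\alpha}$ with $0<\alpha<1$, the adversary raises the optimal error from $p^{-1}\operatorname{polylog}n$ to $p^{-1}\exp(\Theta(\sqrt{\log n}))$. We also find a phase transition at $\lambda=1/4$. To place every item within $o(n)$ of its rank, $\omega(n\log n)$ comparisons suffice if $\lambda\ge1/4$, whereas $n\exp(\Theta(\sqrt{\log n}))$ are necessary and sufficient if $\lambda<1/4$. The lower bounds are information-theoretic.

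## 1 Introduction

A ranking built from pairwise comparisons should be accurate for every item, and should remain so when some comparisons are more reliable than the model predicts. We ask whether both requirements can be met at once.

Mao, Weed and Rigollet (2018) met each of them separately in the noisy sorting model with partial observations. Their first theorem identifies the minimax rate $n/(p\lambda^2)\wedge n^2$ in the Kendall tau distance. They point out that it survives in the *semi-random* model, where a helpful adversary corrects any wrong outcomes it likes, and they contrast this with the fragility of stochastic block models. Their second theorem assumes constant $\lambda$, identically distributed errors and sampling with replacement. It places every item within $O(p^{-1}\log n\log\log n)$ of its rank, provided that $np\gtrsim\log n$.

It is natural to expect that a better estimator would make the second theorem as robust as the first. We prove that no estimator does, and we quantify the loss.

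**Our contributions.** We determine the factor by which the semi-random minimax $\ell_\infty$ error exceeds $1/p$, up to constants in the exponent and jointly in $n$, $p$ and $\lambda$. Its main term is $\exp\sqrt{\log(1/\lambda)\log(1/p)}$. The ranking that agrees with the most outcomes attains the upper bound.

We then locate the noise level at which uniform consistency breaks down. With $n\log^2n$ comparisons, for instance, the minimax error is $o(n)$ if $\lambda\ge1/4$ and is of order $n\sqrt{1-4\lambda}$ if $\lambda<1/4$. Without the adversary it is $o(n)$ for every fixed $\lambda$.

Both results come from a cascade. To conceal that one item has moved, the adversary moves some of its opponents, then some of theirs, and so on. If the displacements shrink geometrically, a move of $m/p$ ranks is absorbed after $O(\log m)$ generations and involves $m^{O(\log m)}$ items. The comparison graph has room for this when $\log^2m\lesssim\log(1/p)$.

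**Related work.** Braverman and Mossel (2008) introduced noisy sorting and proved that, for $p=1$ and constant $\lambda$, the maximum likelihood ranking has $\ell_\infty$ error $O(\log n)$. Our general upper bound starts from their observation that one large displacement forces many others, and iterates it along a sparse graph. Geissmann et al. (2017) proved the matching $\Omega(\log n)$ lower bound. The fast algorithm of Geissmann et al. (2025) requires error probability below $1/4$. That condition concerns one algorithm under purely random errors, while our threshold applies to all estimators.

Semi-random models go back to Blum and Spencer (1995) and Feige and Kilian (2001). The adversary considered here is that of Makarychev et al. (2013), who approximate the cost of the minimum feedback arc set. Moitra et al. (2016) showed that helpful changes can shift an information-theoretic threshold. Like them, we exploit the tree structure of sparse random graphs, though with a different construction. Yang et al. (2024) and Lee et al. (2026) prove entrywise upper bounds in the Bradley–Terry–Luce model, for adversaries who alter the sampling graph. We know of no earlier published separation between the random and semi-random rates of noisy sorting.

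**Organization.** Section 2 defines the model and Section 3 states the results. Section 4 constructs the couplings behind the lower bounds. Section 5 proves the theorems, and Section 6 lists open problems.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\wedge,\vee$ for minimum and maximum. Positive constants $c,C$ may change from line to line, and $\lesssim$ hides a universal constant. Throughout,
$$q=\tfrac12-\lambda,\qquad \rho=\lambda/q ,$$
so that $\rho<1$ exactly when $\lambda<1/4$.

## 2 Problem formulation

Item $u\in[n]$ has an unknown rank $\pi^*(u)$, where $\pi^*$ is a permutation. The outcome of a comparison is *correct* if the item of higher rank wins.

### 2.1 Sampling models

The comparisons are the edges of a multigraph $G$ on $[n]$, drawn in one of two ways.

- $(O_1)$ *Without replacement.* Each pair is an edge independently with probability $p$.
- $(O_2)$ *With replacement.* There are $N\le\binom n2$ independent uniform edges, and we set $p=N/\binom n2$.

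All our results hold in both models. Each edge $f$ receives an independent error bit $\varepsilon_f\sim\mathsf{Ber}(q)$, and its outcome is wrong if $\varepsilon_f=1$. A possibly randomized adversary sees $(\pi^*,G,\varepsilon)$ and corrects any subset of the wrong outcomes. It cannot add or delete comparisons. The estimator sees $G$ and the final outcomes.

### 2.2 Measure of performance

We study the minimax risk
$$R=\inf_{\tilde\pi}\ \sup_{\pi^*,\ \text{adversary}}\ \mathbb E\,\|\tilde\pi-\pi^*\|_\infty,\qquad \|\pi-\sigma\|_\infty=\max_u|\pi(u)-\sigma(u)| .$$
By correcting outcomes at random, the adversary can produce independent errors with any probabilities at most $q$. In particular, $R$ is nonincreasing in $\lambda$.

For such independent errors and $\lambda$ bounded away from $1/2$, Theorem 1 of Mao et al. (2018) states that the minimax expected number of inversions is of order $n/(p\lambda^2)\wedge n^2$. The number of inversions is at most the $\ell_1$ distance (Diaconis and Graham, 1977), so
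$$R\ge c\,\big(p^{-1}\lambda^{-2}\wedge n\big).\tag{2.1}$$

## 3 Main results

### 3.1 Minimax rates

Define
$$\Gamma=\frac{\log n}{\lambda}\,\exp\sqrt{\log(1/\lambda)\log(1/p)} .$$

**Theorem 1.** *Fix $\lambda_0<1/2$. There are a constant $c=c(\lambda_0)>0$ and a universal constant $C$ such that, for all $n\ge3$, $1/n\le p\le1$ and $0<\lambda\le\lambda_0$,*
$$\frac cp\,(\Gamma\wedge np)^c\ \le\ R\ \le\ \frac1p\,(\Gamma^C\wedge np).$$

For fixed $\lambda$ and $p=n^{-\alpha}$ with $0<\alpha<1$, this gives $R=p^{-1}\exp(\Theta(\sqrt{\log n}))$. Thus the $\ell_\infty$ bound of Mao et al. (2018) has no semi-random version, whatever power of $\log n$ is allowed and however small the constant error probability $q$ is.

### 3.2 A phase transition

**Theorem 2.** *Fix $\lambda\in(0,1/2)$, and let $n\to\infty$ with $np/\log n\to\infty$.*

1. *If $\lambda\ge1/4$, then $R=o(n)$. If $\lambda>1/4$, then $R\lesssim(4\lambda-1)^{-1}\sqrt{n\log n/p}$.*
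2. *If $\lambda<1/4$, there is $c_\lambda>0$ such that, whenever $np\le\exp(c_\lambda\sqrt{\log n})$,*
$$\tfrac13\sqrt{1-4\lambda}\ \le\ \liminf\frac Rn\ \le\ \limsup\frac Rn\ \le\ \sqrt{1-4\lambda}.$$

By Theorem 1, $R=o(n)$ once $np\ge\exp(C_\lambda\sqrt{\log n})$. So for $\lambda<1/4$, the sample complexity of uniform consistency is $n\exp(\Theta(\sqrt{\log n}))$.

## 4 Couplings of rankings

### 4.1 Two worlds

A *world* is a triple $(G,x,\varepsilon)$ with the following properties. The *positions* $x\in\mathbb R^n$ are independent of $G$ and almost surely distinct. Given $(G,x)$, the error bits are i.i.d. $\mathsf{Ber}(q)$. The true permutation of the world is the rank vector $\pi$ of $x$.

Consider two coupled worlds $(G,x,\varepsilon)$ and $(G,x',\varepsilon')$ with the same graph. An edge $f$ is *covered* if $x$ and $x'$ order its endpoints in the same way, or if $\varepsilon_f\vee\varepsilon'_f=1$. The following is a form of Le Cam's two-point method.

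**Lemma 3.** *Let $\mathcal E$ be the event that all edges are covered and $\|\pi-\pi'\|_\infty\ge D$. Then $R\ge D\,\mathbb P(\mathcal E)/2$.*

*Proof.* On $\mathcal E$, let the outcome of $f$ follow $\pi'$ if $\varepsilon_f=1$, and follow $\pi$ otherwise. An outcome that is wrong for $\pi$ has $\varepsilon_f=1$, and one that is wrong for $\pi'$ has $\varepsilon'_f=1$. Hence these outcomes can be reached by corrections in either world.

In each world, let the adversary sample the rest of the coupling from its conditional law, and produce these outcomes when $\mathcal E$ holds. On $\mathcal E$ the estimator sees the same data in both worlds, so its two losses sum to at least $D$. ∎

The next lemma covers one edge. One endpoint has moved from $a$ to $a'$, and we couple the positions $y,y'$ of the other. Put $\nu=q/(1-q)$.

**Lemma 4.** *Let $\ell=a'-a\neq0$, and let $A,B\ge0$ satisfy $A+B=2\rho$. Let $W$ be the interval with endpoints $a-A\ell$ and $a'+B\ell$, and let $I\supseteq W$ be a bounded interval. There are pairs $(y,\varepsilon)$ and $(y',\varepsilon')$, each with law $\mathsf{Unif}(I)\otimes\mathsf{Ber}(q)$, such that:*

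1. *If $(y-a)(y'-a')<0$, then $\varepsilon\vee\varepsilon'=1$.*
2. *If $y\notin W$, then $y'=y$. Otherwise $(y,y')$ lies in the convex hull of the diagonal of $W^2$ and the four points*
$$(a,\,a-A\ell),\quad(a'+B\ell,\,a'),\quad(a,\,a+\nu A\ell),\quad(a'-\nu B\ell,\,a').$$

*In particular, if $A=B=\rho$, then $(y'-y)/\ell\in[-\rho,\ \rho\wedge\frac12]$.*

*Proof.* After an affine map, $a=0$ and $a'=1$. Off $W$, take $y'=y$ and a common error bit. On $W$, define two functions:

| | $[-A,0]$ | $[0,1]$ | $[1,1+B]$ |
|---|---|---|---|
| $f$ | $1$ | $q$ | $q$ |
| $g$ | $1-q$ | $1-q$ | $0$ |

They have the same integral, since $\int(f-g)=q(A+B)-2\lambda=0$.

Given $y$, declare with probability $f(y)$ that the first endpoint wins. After a win, let $y'$ be the image of $y$ under the increasing map that transports $f$ to $g$. After a loss, use the increasing map that transports $1-f$ to $1-g$. Then $y'$ is uniform, and the probability of a win given $y'$ is $g(y')$.

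The graph of the first map is the polygonal line through $(-A,-A)$, $(0,\nu A)$, $(1+B,1)$. That of the second passes through $(0,-A)$, $(1-\nu B,1)$, $(1+B,1+B)$. This proves part 2. The final claim follows because $\nu\rho=\lambda/(1-q)\le\rho\wedge\frac12$.

By the table, the probability given $y$ that the declared outcome is wrong in the first world is either $0$ or $q$. Where it is $q$, let $\varepsilon$ indicate a wrong outcome. Elsewhere draw $\varepsilon$ independently. Define $\varepsilon'$ likewise. If the two worlds order the endpoints differently, the outcome is wrong in one of them, which proves part 1. ∎

### 4.2 A shrinking cascade

Fix $n_0\le n$ and set $d=n_0p$. Let $k\ge1$ satisfy
$$d^{4k}\le1/p.\tag{4.1}$$
In the rest of Section 4, $o(1)$ refers to $d\to\infty$.

Work in the restriction of $G$ to $[n_0]$, and call item $1$ the root. Let $\mathcal T$ be the multigraph induced on the ball of radius $k$ about the root. In both sampling models, any $s$ prescribed edges, counted with multiplicity, are present with probability at most $p^s$. Hence the expected number of paths of length $s$ from the root is at most $d^s$, and $\mathbb E|\mathcal T|\le2d^k$.

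If $\mathcal T$ is not a tree, some such path with $s\le2k$ has an extra edge from its last vertex to an earlier one. This has probability at most $\sum_{s\le2k}sd^sp\le4kd^{-2k}$. So with probability $1-o(1)$, $\mathcal T$ is a tree and $|\mathcal T|\le d^{2k}\le p^{-1/2}$.

Our couplings share the following setup.

- The root has fixed positions $x_1<x_1'$. In each world, the other items of $[n_0]$ have i.i.d. uniform positions in a fixed interval. Items outside $[n_0]$ have fixed positions above this interval.
- Outside $\mathcal T$, the two worlds have the same positions and error bits. If $\mathcal T$ is not a tree, only the root moves.

When $\mathcal T$ is a tree, all edges of $G$ are covered as soon as those of $\mathcal T$ are covered and no vertex of depth $k$ moves. Moreover,
$$\pi'(1)-\pi(1)\ \ge\ \#\{v:x_1<x_v<x_1'\}-|\mathcal T|.\tag{4.2}$$

Suppose first that $\rho<1$, and let $\kappa\in(0,1)$. Call sets $S_0,S_1,\ldots\subseteq[0,1]^2$ a *$\kappa$-cascade* if every $(a,a')\in S_j$ with $a\ne a'$ has two properties. First, $|a-a'|\le\kappa^j$. Second, Lemma 4 can be applied with $I=[0,1]$ so that $y'=y$ or $(y,y')\in S_{j+1}$.

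**Proposition 5.** *Suppose that a $\kappa$-cascade has a point $(a,a+\delta)\in S_0$ with $\delta>0$, and that (4.1) holds for $k=\lceil1+4\log d/\log(1/\kappa)\rceil$. Then $R\ge(\delta/2-o(1))\,n_0$, uniformly in the other parameters.*

*Proof.* Give the root the positions $(a,a+\delta)$ and go down the tree. If a vertex has moved, apply Lemma 4 independently to each child. Otherwise give each child the same uniform position and error bit in both worlds. Each new position and bit has the correct law given the past. So we obtain two worlds in which every edge of $\mathcal T$ is covered.

A vertex of depth $j+1$ moves only if its parent moves and their first-world positions differ by at most $|W|\le3\kappa^j$. The expected number of moving vertices of depth $k$ is therefore at most
$$\prod_{j<k}6d\kappa^j=(6d\kappa^{(k-1)/2})^k\le(6/d)^k .$$
The right side of (4.2) is at least $(\delta-o(1))n_0$ with probability $1-o(1)$. Apply Lemma 3. ∎

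### 4.3 A cascade at every noise level

For $\rho\ge1$, Lemma 4 no longer shrinks displacements. However, only the displacement of a vertex *relative to its children* needs to be concealed. We therefore let each moving vertex drag its nearby descendants along.

Dragging distorts the law of the positions. We spread the distortion over a much longer range in each successive generation. Its Jacobian is then nearly constant, and can be absorbed exactly into Lemma 4.

**Proposition 6.** *Fix $\lambda\in[1/4,1/2)$. There are $c,C>0$, depending on $\lambda$, such that $R\ge c\,d^c/p$ whenever $C\le d=n_0p\le\exp(c\sqrt{\log(1/p)})$.*

*Proof.* Set
$$\gamma=\frac1{1+2\rho},\qquad\beta=1-\gamma=2\rho\gamma,\qquad\theta=1-\frac\gamma8,$$
and fix an integer $J\ge1$ with $(\beta/\theta)^J\le\gamma^2/16$. Define
$$K=d^{\,4^{-J-1}},\qquad K_i=K^{4^i},\qquad m=\frac K{21\rho^2},\qquad t=\Big\lceil\frac{6\log d}{\log(1/\theta)}\Big\rceil,\qquad k=2(J+1)t .$$
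Since $k=O(\log d)$, condition (4.1) holds when $c$ is small. The root has positions $0$ and $m$. The other positions are uniform on $U=[-d/2,d/2]$. We condition on $G$ and assume that $\mathcal T$ is a tree.

**The state.** Each vertex $w$ of $\mathcal T$ carries a closed interval $I_w$, possibly a point, and a shift $s_w$. The state represents two product laws, under which $x_w$ is uniform on $I_w$ and $x'_w$ is uniform on $I_w+s_w$. Under both, the error bits not yet drawn are i.i.d. $\mathsf{Ber}(q)$. Initially the root has $(I_1,s_1)=(\{0\},m)$, and every other vertex has $(U,0)$.

There is one step for each non-root vertex, in breadth-first order. A step draws a temporary sample from a coupling of the two laws and records part of it. It then replaces both laws by their conditional laws given the record. Each law thus evolves as a martingale, and both end as point masses. The final configurations therefore have exactly the initial laws, so they form two worlds.

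Call a vertex $w$ with parent $w^-$ *$r$-separated* in any of three cases: $I_w=U$; $I_w$ contains the closed $r$-neighborhood of $I_{w^-}$; or $I_w$ is a point outside that neighborhood. We prove the following by induction on the steps.

- **(P1)** Just before the step of $u$, every vertex $i$ generations below $u$, for $0\le i\le J$, is $K_{i+1}/2$-separated.
- **(P2)** Up to the end of the steps at depth $j$, $s_w\ne0$ implies $I_w\subseteq[-3jK_J,3jK_J]$.
- **(P3)** A vertex $w$ of depth $j$ always has $|s_w|\le M_j:=3\rho m\theta^j$.

**One step.** Let $u$ have depth $j$ and parent $v$, so that $I_v=\{a\}$ is a point. Put $\ell=s_v-s_u$ and $Y=K\theta^j$. By (P3),
$$|\ell|\le7\rho m\theta^j=Y/(3\rho).\tag{4.3}$$
Draw $X$ uniformly from $\prod_wI_w$. Say that $u$ is *triggered* if $\ell\ne0$ and $|X_u-a|\le Y$.

If $u$ is not triggered, set $X'=X+s$ and draw a common error bit for $uv$. Record $X_u$ and this bit. The only change to the intervals and shifts is $I_u=\{X_u\}$. The edge is covered, because $X_u$ is not between $a$ and $a+\ell$.

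Suppose that $u$ is triggered. One of $s_u,s_v$ is nonzero, and neither vertex is affected by other steps at depth $j$. So (P2) gives $|a|\le3(j-1)K_J+K$, and hence
$$[a-2K_J,a+2K_J]\subseteq[-3jK_J,3jK_J]\subseteq U .\tag{4.4}$$
By (P1), $I_u\supseteq[a-Y,a+Y]$.

Let $\mathcal D$ be the set of vertices between $1$ and $J$ generations below $u$. Let $\psi(r)=0\vee(2-|r|)\wedge1$, which equals $1$ on $[-1,1]$ and vanishes off $[-2,2]$. For $z\in\prod_{w\in\mathcal D}I_w$, define weights
$$h_u=1,\qquad h_w=\beta\,h_{w^-}\,\psi\Big(\frac{z_w-a}{K_i}\Big)\quad\text{for $w$ lying $i$ generations below $u$.}$$
Change variables by
$$X_u=a+y,\qquad X_w=z_w+y\,h_w(z)\quad(w\in\mathcal D).\tag{4.5}$$

Fix $y$ and the coordinates above $w$. The map $z_w\mapsto X_w$ is increasing, since $|y|<K_i$. It is the identity if $h_{w^-}=0$, and it is always the identity outside the window $[a-2K_i,a+2K_i]$. If $h_{w^-}\ne0$, then $I_{w^-}$ has a point within $2K_{i-1}$ of $a$. Since $2K_i+2K_{i-1}\le K_{i+1}/2$, (P1) and (4.4) then show that
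$$I_w\text{ contains the window, or is a point outside it.}\tag{4.6}$$
Thus (4.5) is a triangular bijection from $[-Y,Y]\times\prod_{\mathcal D}I_w$ onto $[a-Y,a+Y]\times\prod_{\mathcal D}I_w$. The density of $(y,z)$ is proportional to the Jacobian
$$Q(y,z)=\prod_{w\in\mathcal D}(1+y\,b_w),\qquad b_w=\frac{\partial h_w}{\partial z_w},\qquad|b_w|\le\frac1{K_i}.$$

Call $z$ *flat* if $\max_yQ(y,z)\le\frac32\min_yQ(y,z)$. If $z$ is not flat, the step *fails*. In that case we take $y'=y$ and a common independent error bit.

If $z$ is flat, let $F$ be the distribution function of $y$ given $z$. Apply Lemma 4 on $[0,1]$ to the points $F(0)$ and $F(\ell)$, with $A=B=\rho$. This is allowed because (4.3) gives
$$(1+\rho)\,|F(\ell)-F(0)|\le3\rho|\ell|\min F'\le Y\min F'\le F(0)\wedge(1-F(0)).$$
Pulling back by $F^{-1}$, we obtain $y'$ and bits $\varepsilon,\varepsilon'$ such that
$$\frac{y'-y}\ell\in[-2\rho,\tfrac34],\qquad\quad y(y'-\ell)<0\ \Longrightarrow\ \varepsilon\vee\varepsilon'=1.\tag{4.7}$$

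Whether or not $z$ is flat, $(y',z)$ has the same law as $(y,z)$. Also $\varepsilon$ is independent of $(y,z)$, and $\varepsilon'$ is independent of $(y',z)$. Define $X'$ by substituting $y'$ for $y$ in (4.5), keeping the other coordinates of $X$, and adding $s$. Then $(X',\varepsilon')$ has the required law. Since $X'_u-X'_v=y'-\ell$, the edge $uv$ is covered unless the step fails.

Record $y,y',\varepsilon,\varepsilon'$, and then go down $\mathcal D$. For each $w$ with $h_{w^-}\ne0$, record $z_w$ if $|z_w-a|>K_i$, and otherwise record only that $|z_w-a|\le K_i$. This confines $z$ to a box on which all $h_w$ and $b_w$ are constant.

The choices above depend on $z$ only through $Q(\cdot,z)$. So, given the record, $z$ is uniform on that box. Consequently $X$ and $X'$ are uniform on two boxes that are translates of each other. They define the new state, in which
$$s_w\ \leftarrow\ s_w+(y'-y)\,h_w\qquad(w\in\mathcal D\cup\{u\}).\tag{4.8}$$

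**Verification of (P1) and (P2).** Intervals only shrink. A vertex with $h_w\ne0$ lying $i$ generations below $u$ ends the step with $I_w\subseteq[a-2K_i,a+2K_i]$. Together with (4.4), this gives (P2).

If $w\in\mathcal D$ has $h_{w^-}\ne0$, its new interval either contains $[a-K_i+K,\,a+K_i-K]$ or is a point outside it. So $w$ is now $K_i/2$-separated. It stays so until $I_w$ changes again, and every ancestor processed later is fewer than $i$ generations above it. This gives (P1).

**Verification of (P3).** At depth $1$, (4.7) gives $|s_w|\le2\rho m\le M_1$. Now let $w$ have a parent $v$ of depth $j\ge1$.

The first step that can change $s_v$ is that of the ancestor $J$ generations above $v$. It sets $s_v$ to some value $\Delta$ and leaves $s_w=0$. Take $\Delta=0$ if there is no such step. By (4.8) and induction,
$$|\Delta|\le2\beta^JM_{j-J}\le\gamma^2M_j/8 .$$

At each later step before that of $w$, the increment of $s_w$ is $\beta$ times the increment of $s_v$ times a value of $\psi$. Consider the steps that change $s_v$. The value of $\psi$ is $1$ as long as $I_w$ remains nondegenerate. It lies in $[0,1]$ when $I_w$ becomes a point, and it is $0$ afterwards by (4.6). Hence
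$$s_w=\beta(\sigma-\Delta),$$
where $\sigma$ is a convex combination of values taken by $s_v$. Moreover, $\sigma$ is the current $s_v$ if $I_w$ is nondegenerate. In all cases $|s_w|\le\beta M_j+|\Delta|\le M_{j+1}$.

If $w$ is then triggered, $I_w$ is nondegenerate, so $\ell=\gamma s_v+\beta\Delta$. By (4.7), the final shift of $w$ is
$$(\beta+\chi\gamma)\,s_v+(\chi-1)\beta\Delta\qquad\text{for some }\chi\in[-2\rho,\tfrac34].$$
Here $0\le\beta+\chi\gamma\le1-\gamma/4$ and $|\chi-1|\le1/\gamma$. The shift is therefore at most $(1-\gamma/4+\gamma/8)M_j=M_{j+1}$ in absolute value. This completes the induction. In particular, $x$ has exactly the prescribed law, independently of $G$.

**Failures are unlikely.** Call $x$ *crowded* if, for some $1\le i\le J$, some vertex of $\mathcal T$ has more than $50K_i$ children in an interval of length $4K_i$. Cover $U$ by at most $d$ consecutive cells of that length. Crowding forces $r=\lceil25K_i\rceil$ children into one cell. Counting paths from the root, this has probability at most
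$$2d^{k+1}(4K_i)^r/r!\le2d^{k+1}2^{-K}=o(1)$$
for each $i$.

At a triggered step, put $V=\sum_wb_w^2$ and $Z=\sum_wb_w$. If $b_w\ne0$, then $w$ and all its ancestors in $\mathcal D$ end up in their windows. So unless $x$ is crowded,
$$V\le\sum_{i=1}^J\frac{50^iK_1\cdots K_i}{K_i^2}\le J\,50^JK^{-4}\le K^{-3}.$$

Now condition on the state, on $y$, and on all the distances $|z_w-a|$. These determine every $|b_w|$, and hence $V$. By (4.6) and the form of $Q$, the signs of the nonzero $b_w$ are independent, with probabilities $(1\pm y|b_w|)/2$. Thus $Z$ has mean $yV$.

If $V\le K^{-3}$, Hoeffding's inequality gives $K|Z-yV|\le1/20$ with probability at least $1-2e^{-K/800}$. In that case, for all $|r|\le Y$,
$$|\log Q(r,z)|\le K|Z|+K^2V\le\tfrac1{20}+\tfrac2K\le\tfrac1{10},$$
so $z$ is flat. The probability that some step fails is therefore at most $o(1)+4d^ke^{-K/800}=o(1)$.

**The cascade dies out.** A non-root vertex can have a nonzero shift only if it, or one of its $J$ nearest ancestors, has been triggered. Hence a triggered vertex of depth at least $2$ has a triggered proper ancestor within $J+1$ generations.

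If a vertex of depth $k$ moves, its path from the root therefore contains at least $t$ triggered vertices of depth greater than $k/2$. In the first world, each of them lies within $K\theta^{k/2}$ of its parent. The expected number of such paths is at most
$$d^k\,2^k\,(2K\theta^{k/2}/d)^t\le(2d\,\theta^{t/2})^k\le(2/d^2)^k=o(1).$$

So all edges are covered with probability $1-o(1)$. The count in (4.2) is binomial with mean $(1-o(1))m/p$, while $|\mathcal T|\le p^{-1/2}$ with probability $1-o(1)$. Lemma 3 gives $R\ge(\frac12-o(1))\,m/p$. ∎

## 5 Proofs of the main results

Both upper bounds rest on the following lemma. Let $N(S,S')$ be the sum, over $u\in S$ and $v\in S'$, of the number of comparisons between $u$ and $v$.

**Lemma 7.** *For a universal $C_0$, the following hold with probability at least $1-n^{-2}$, whatever the adversary does.*

- **(E1)** *For every item $u$ and every set $I$ of items with consecutive ranks, $|N(\{u\},I)-p|I||\le\tau$, and at most $qp|I|+\tau$ of these comparisons are wrong. Here $\tau=C_0(\sqrt{p|I|\log n}+\log n)$.*
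- **(E2)** *For all $S,S'\subseteq[n]$, $N(S,S')\le C_0\big(p|S||S'|+(|S|+|S'|)\log n\big)$.*
- **(E3)** *Any ordering of any $w$ items with at least $C_0w\log n/(p\lambda^2)$ inversions agrees with strictly fewer outcomes than their true ordering.*

*Proof.* Fix a set $P$ of pairs. The number of comparisons in $P$ and the number of error bits equal to $1$ among them are binomial, with means $p|P|$ and $qp|P|$. By Bernstein's inequality, both are within $\sqrt{2p|P|s}+s$ of their means with probability at least $1-4e^{-s}$.

Take $s=C\log n$, $s=C(|S|+|S'|)\log n$ and $s=Cw\log n$ in the three cases, and apply a union bound. For (E3), $P$ is the set of inverted pairs. On it, correct outcomes exceed wrong ones by at least $2\lambda p|P|-3(\sqrt{2p|P|s}+s)>0$. Corrections preserve all three properties. ∎

### 5.1 Proof of Theorem 1

**Upper bound.** Let $\hat\pi$ agree with as many outcomes as possible. Assume that $\pi^*$ is the identity and that (E1)–(E3) hold. Let $D=\|\hat\pi-\pi^*\|_\infty$ be attained at $u_0$, and put $\mu=pD$. Since $D\le n$ always, it suffices to show $\mu\le\Gamma^C$. We may assume $\mu\ge(\log n/\lambda)^{C_1}$ for a large universal $C_1$. Set $r=\lambda/32$.

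We first adapt Lemma 11 of Braverman and Mossel (2008) to the sparse setting.

*Claim. If $u$ is displaced by $L$ and $pL\ge\mu^{3/4}$, then $u$ has at least $\lambda pL/2$ comparisons with items $v$ that are displaced by at least $rL$ and satisfy $|v-u|\le2D$.*

By symmetry, let $\hat\pi(u)=u+L$. Put $H=\{v:u<v\le u+L\}$ and $H'=\{v:u\le\hat\pi(v)<u+L\}$. All these items are within $2D$ of $u$.

Moving $u$ back to position $u$ cannot improve $\hat\pi$, so $u$ has at least as many wins as losses against $H'$. By (E1), its losses against $H$ exceed its wins by at least $\lambda pL$. So $u$ has at least $\lambda pL$ comparisons with $H\triangle H'$.

An item of $H\triangle H'$ displaced by less than $rL$ lies within $rL$ of $u$ or of $u+L$. By (E1), such items account for at most $8rpL+C\log n\le\lambda pL/2$ comparisons. This proves the claim.

Let $k=\lfloor\log\mu/(4\log(1/r))\rfloor\le\log n$, so that $r^k\ge\mu^{-1/4}$. For $0\le j\le k$, define the increasing sets
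$$T_j=\{v:\ |v-u_0|\le2jD,\ \ |\hat\pi(v)-v|\ge r^jD\}.$$
Each item of $T_k$ belongs to at least $\mu^{-1/4}D$ inversions. Both items of any such inversion are placed by $\hat\pi$ within $(2k+3)D$ of position $u_0$. This block of at most $(4k+7)D$ consecutive positions is optimally ordered, so (E3) bounds its number of inversions. We obtain
$$p|T_k|\le2C_0(4k+7)\,\mu^{1/4}\lambda^{-2}\log n\le\mu^{1/2}.$$

For $j<k$, the claim and (E2) now give
$$\tfrac\lambda2\mu^{3/4}|T_j|\le N(T_j,T_{j+1})\le C_0\big(\mu^{1/2}|T_j|+2|T_{j+1}|\log n\big),$$
and hence $|T_{j+1}|\ge\mu^{1/2}|T_j|$. Therefore $\mu^{k/2}\le|T_k|\le\mu^{1/2}/p$. Since $k-1\ge\log\mu/(8\log(1/r))$, we conclude that
$$\log^2\mu\le16\log(32/\lambda)\log(1/p)\le96\log(1/\lambda)\log(1/p).$$

**Lower bound.** Write $\Gamma=\Gamma_1\Gamma_2\Gamma_3$, where
$$\Gamma_1=1/\lambda,\qquad\Gamma_2=\exp\sqrt{\log(1/\lambda)\log(1/p)},\qquad\Gamma_3=\log n .$$
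It suffices to prove $pR\ge c(\Gamma_i\wedge np)^c$ for each $i$. For $i=1$ this follows from (2.1). That bound also gives $pR\ge c$, so below we may assume that $n$ and $d$ are large.

*The factor $\Gamma_2$ for $\lambda>1/8$.* By monotonicity in $\lambda$, we may apply Proposition 6 at $\lambda_0\vee\frac14$. Take $n_0=\lfloor(np\wedge e^{c\sqrt{\log(1/p)}})/p\rfloor$.

*The factor $\Gamma_2$ for $\lambda\le1/8$.* If $p\ge\lambda$, then $\Gamma_2\le\Gamma_1$, so assume $p<\lambda$. We have $\rho\le\frac13\wedge\sqrt\lambda$. Let
$$S_j=\big\{(a,a')\in[\rho^j/4,\,1-\rho^j/4]^2:\ |a-a'|\le\rho^j/2\big\}.$$
These sets form a $\rho$-cascade with $A=B=\rho$, because $\rho^j/4-\rho^{j+1}/2\ge\rho^{j+1}/4$. Also $(\frac14,\frac34)\in S_0$.

Take $n_0=\lfloor(np\wedge\Gamma_2^{1/16})/p\rfloor$. The depth $k$ in Proposition 5 then satisfies
$$4k\log d\le8\log d+\frac{32\log^2d}{\log(1/\lambda)}\le\log(1/p).$$
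So (4.1) holds, and $R\ge n_0/5$.

*The factor $\Gamma_3$.* If $p<n^{-1/2}$, then $\Gamma_3\le C\Gamma_2$. Otherwise a standard testing argument applies, with no adversary.

Let $h=\lceil c_1\log n/p\rceil$, and form $L\ge n^{0.4}$ disjoint blocks of $h+1$ consecutive items. Independently in each block, place the first item at the bottom or at the top with equal probability. An estimate with error below $h/2$ determines all these choices.

Let $N_b$ be the number of comparisons between the first item of block $b$ and the rest of that block. Given $G$, the blocks are independent testing problems with Bayes errors at least $\frac12(2q)^{N_b}$. With probability at least $1/2$ we have $\sum_bN_b\le2phL$. Jensen's inequality then gives $\sum_b(2q)^{N_b}\ge L(2q)^{2ph}\ge n^{0.3}$, if $c_1=c_1(\lambda_0)$ is small. In that case all choices are recovered with probability at most $\exp(-n^{0.3}/2)$. Hence $R\ge h/5$. ∎

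### 5.2 Proof of Theorem 2

When $\rho<1$, let $\omega=\arccos\rho$. Then
$$\tan^2\frac\omega2=\frac{1-\rho}{1+\rho}=1-4\lambda,\qquad\sin^2\frac\omega2=\frac{1-\rho}2\ge\frac{1-4\lambda}2 .\tag{5.1}$$

**Upper bounds.** Call a permutation *plausible* if the observed data satisfy (E1) when it is regarded as the truth. Output a plausible permutation if there is one. By Lemma 7, it suffices to bound the distance between two plausible permutations $\pi$ and $\sigma$. The tolerance in (E1) is at most $p\xi$, where $\xi=2C_0\sqrt{n\log n/p}=o(n)$.

Write $\mathrm{lo}(v)=\pi(v)\wedge\sigma(v)$ and $\mathrm{hi}(v)=\pi(v)\vee\sigma(v)$. For integers $0\le s\le n$, let
$$\phi(s)=\max\big(\{s\}\cup\{\mathrm{hi}(v):\mathrm{lo}(v)\le s\}\big).$$
Let $t_0=\mathrm{lo}(u_0)$, where $u_0$ attains $\|\pi-\sigma\|_\infty$. Define $t_{i+1}=\phi(t_i)$ for $i\ge0$, and $t_{i-1}=\max\{s:\phi(s)\le t_i\}$ for $i\le0$. Put $L_i=t_{i+1}-t_i\ge0$.

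For every $i$ we have $\phi(t_i)\le t_{i+1}$. If $L_i>0$, some item $u$ satisfies
$$\mathrm{lo}(u)\le t_i+1,\qquad\mathrm{hi}(u)\ge t_{i+1},\qquad\mathrm{hi}(u)-\mathrm{lo}(u)\ge L_i .$$
Indeed, take an item attaining $\phi(t_i)$ if $i\ge0$, and one attaining $\phi(t_i+1)>t_{i+1}$ if $i<0$. Thus $L_i\le L_0=\|\pi-\sigma\|_\infty$. Also $\sum_iL_i\le n$. We claim that
$$L_{i-1}+L_{i+1}\ \ge\ 2\rho L_i-4\xi/q.\tag{5.2}$$

This is trivial if $L_i=0$. Otherwise take $u$ as above, and assume by symmetry that $\pi(u)\le t_i+1$ and $\sigma(u)\ge t_{i+1}$. Let $T$ count the wins of $u$ against $\{\sigma\le t_{i+1}\}$ plus its losses against $\{\sigma\le t_{i-1}\}$.

Equivalently, $T$ counts all comparisons with $\{\sigma\le t_{i+1}\}$, less the losses against $\{t_{i-1}<\sigma\le t_{i+1}\}$. Those losses are wrong for $\sigma$, so
$$T/p\ \ge\ t_{i+1}-q(L_{i-1}+L_i)-2\xi .$$

On the other hand, $\{\sigma\le t_{i+1}\}\subseteq\{\pi\le t_{i+2}\}$ and $\{\sigma\le t_{i-1}\}\subseteq\{\pi\le t_i\}$. So $T$ is at most the number of comparisons with $\{\pi\le t_i\}$ plus the number of wins against $\{t_i<\pi\le t_{i+2}\}$. Those wins are wrong for $\pi$, so
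$$T/p\ \le\ t_i+q(L_i+L_{i+1})+2\xi .$$
The two bounds give (5.2).

If $\lambda>1/4$, then (5.2) at $i=0$ gives $2L_0\ge2\rho L_0-4\xi/q$. That is, $L_0\le4\xi/(4\lambda-1)$.

If $\lambda<1/4$, put $\bar L_i=(L_i+L_{-i})/2$. Let $r_0=\bar L_1-\rho L_0$, and $r_j=\bar L_{j+1}+\bar L_{j-1}-2\rho\bar L_j$ for $j\ge1$. By (5.2), each $r_j\ge-4\xi/q$. Solving the recurrence gives
$$\bar L_i=L_0\cos(i\omega)+\sum_{j=0}^{i-1}r_j\,\frac{\sin((i-j)\omega)}{\sin\omega}.$$
Let $i_*$ be the largest integer for which $i_*\omega$ is at most a right angle. For $i\le i_*$ the sines are nonnegative. Therefore
$$n\ge\sum_{|i|\le i_*}L_i\ge L_0\,\frac{\sin((i_*+\frac12)\omega)}{\sin(\omega/2)}-C_\lambda\xi\ge L_0\cot\frac\omega2-C_\lambda\xi .$$
By (5.1), $\limsup R/n\le\sqrt{1-4\lambda}$. This used only $np/\log n\to\infty$, so the case $\lambda=1/4$ follows by monotonicity in $\lambda$.

**Lower bound.** Let $\lambda<1/4$. To use the whole interval $[0,1]$, we measure displacement in the angular coordinate $\vartheta(a)=\arcsin(2a-1)$. Write $\angle(a,a')=|\vartheta(a)-\vartheta(a')|$.

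For acute $\alpha$, the set $\{\angle\le\alpha\}$ is convex. Indeed, in the coordinate $s=2a-1$, its upper boundary follows the concave function $s\cos\alpha+\sqrt{1-s^2}\sin\alpha$ until that function reaches its maximum $1$, and is constant afterwards. Its lower boundary is the mirror image.

Fix $\alpha_0<\omega$. The function
$$(\kappa,\alpha)\mapsto\frac{\sin((\frac12+\kappa)\alpha)}{\sin(\alpha/2)}$$
extends continuously to $[0,1]\times[0,\alpha_0]$. At $\kappa=1$ it equals $1+2\cos\alpha>1+2\rho$. Choose $\kappa\in[\frac56,1)$ for which it is at least $1+2\rho$ for all $\alpha\le\alpha_0$. We show that the sets $S_j=\{\angle\le\alpha_0\kappa^j\}$ form a $\kappa$-cascade.

On $S_j$ we have $|a-a'|\le\angle(a,a')/2\le\kappa^j$. Now let $a<a'$ have angular distance $\alpha\le\alpha_0$ and angular midpoint $\varphi$; the case $a>a'$ is symmetric. Then $\ell=\cos\varphi\,\sin(\alpha/2)$.

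Enlarge $[a,a']$ by the angle $\kappa\alpha$ on each side, stopping at $0$ and $1$. The enlarged interval has length at least $\cos\varphi\,\sin((\frac12+\kappa)\alpha)\ge(1+2\rho)\ell$. So we can choose $A$ and $B$ such that it contains $W$. The first two points in Lemma 4 then have angular distance at most $\kappa\alpha$.

For the other two points, note that $\nu A,\nu B\le2\lambda/(1-q)\le2/3$. Each therefore spans a part of $[a,a']$ that omits a length of at least $\ell/3$. The derivative $\frac12\cos\vartheta$ of position with respect to angle is concave and nonnegative, so on $[a,a']$ it is at most twice its average $\ell/\alpha$. The omitted part thus has angle at least $\alpha/6$, and these two points have angular distance at most $\frac56\alpha\le\kappa\alpha$.

By convexity, $\angle(y,y')\le\kappa\alpha$, which proves the cascade property.

The set $S_0$ contains a pair, symmetric about $1/2$, at distance $\delta=\sin(\alpha_0/2)$. By (5.1), we can choose $\alpha_0$ so that $\delta/2\ge\frac13\sqrt{1-4\lambda}$. Take $n_0=n$. For small $c_\lambda$, the assumption $d=np\le\exp(c_\lambda\sqrt{\log n})$ implies (4.1) for large $n$. Proposition 5 completes the proof. ∎

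## 6 Discussion and open problems

Our couplings move at most $p^{-1/2}$ items. This is why they are harmless in the Kendall tau distance and decisive in the $\ell_\infty$ distance.

Theorem 1 is sharp only up to constants in the exponent, and finding these constants is open. So is the limit of $R/n$ in Theorem 2, which we determine within a factor of $3$. We have also not addressed the running time of our estimators.

Finally, our adversary looks at the graph and at the realized errors. The cascade lower bounds therefore do not apply when the errors are independent with unequal probabilities fixed in advance. They do restrict how the $\ell_\infty$ theorem of Mao et al. (2018) might be extended to that model: a proof must use some property of the data that correcting errors can destroy.

## References

- A. Blum and J. Spencer (1995). Coloring random and semi-random $k$-colorable graphs. *Journal of Algorithms* 19.
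- M. Braverman and E. Mossel (2008). Noisy sorting without resampling. *SODA*. Lemma numbering follows arXiv:0707.1051.
- P. Diaconis and R. L. Graham (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B* 39.
- U. Feige and J. Kilian (2001). Heuristics for semirandom graph problems. *Journal of Computer and System Sciences* 63.
- B. Geissmann, S. Leucci, C.-H. Liu and P. Penna (2017). Sorting with recurrent comparison errors. arXiv:1709.07249.
- B. Geissmann, S. Leucci, C.-H. Liu and P. Penna (2025). An optimal sorting algorithm for persistent random comparison faults. arXiv:2508.19785.
- D. Lee, A. Makur and J. Singh (2026). Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854.
- K. Makarychev, Y. Makarychev and A. Vijayaraghavan (2013). Sorting noisy data with partial information. *ITCS*.
- C. Mao, J. Weed and P. Rigollet (2018). Minimax rates and efficient algorithms for noisy sorting. *ALT*. arXiv:1710.10388.
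- A. Moitra, W. Perry and A. S. Wein (2016). How robust are reconstruction thresholds for community detection? *STOC*.
- Y. Yang, A. Chen, L. Orecchia and C. Ma (2024). Top-$K$ ranking with a monotone adversary. arXiv:2402.07445.
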